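# Convex-Concave De-anonymization with Overlapping Communities: Following the Path Is PSPACE-Complete on Unweighted Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu, Wu, Hu, Fu and Wang reduce seedless de-anonymization with overlapping communities to a weighted-edge matching problem (WEMP). Their convex-concave algorithm (CBDA) deforms a convex relaxation into a concave one and tracks a minimizer, and it is stated to reach the optimum in polynomial time. We determine the worst-case complexity of this deformation for the convex objective $\|\Pi A-B\Pi\|_F^2$ under the community constraint.

Deciding whether the path ends at the optimum, or instead mismatches a $1-\varepsilon$ fraction of the $n$ users, is PSPACE-complete. This holds for unweighted networks with $\lceil\log_2 n\rceil$ communities, even when the optimum is unique and given, each user has at most two candidates, and the path is a continuous curve of strict local minimizers. CBDA follows this path once its penalty is large enough and its step and tolerance are small enough. We also show, unconditionally, that the path can visit $2^{\Omega(n)}$ faces before the objective loses convexity. With two candidates per user, this is optimal up to the constant in the exponent.

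## I. Introduction

Removing names from a social network does little for privacy if an adversary holds a second network on the same users. Aligning the two networks can restore the names [2], [3], and known community memberships narrow the search [4].

Fu et al. [1] develop this attack for overlapping communities. They relax WEMP to doubly stochastic matrices, add the term $\xi(n-\|\Pi\|_F^2)$, and raise $\xi$ slowly while updating a local minimizer. Their analysis takes steps $\Delta\xi=o(1/n)$ and concludes that CBDA finds the optimum in polynomial time.

WEMP is NP-hard, so exactness and polynomial time cannot both hold unless P = NP. A weaker guarantee remains plausible. When the minimizer moves continuously, without jumps or bifurcations, a good step rule might find the end of its path quickly, whether or not that end is optimal. We show that even this guarantee fails unless P = PSPACE. Our results concern worst-case instances and the convex form of the objective, under the community constraint.

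**1. Analytically,** we construct unweighted networks whose path carries out any given polynomial-space computation while remaining continuous and strictly locally optimal. The path ends at the unique optimum if the computation accepts, and it mismatches almost all users otherwise (Theorem 1). With at most two candidates per user, the largest number of faces that a path visits is $2^{\Theta(n)}$ (Theorem 2).

**2. Algorithmically,** we prove that CBDA, with its finite penalty and Frank–Wolfe inner loop, follows such a path for all sufficiently fine parameters (Theorem 3). Finding the endpoint is PSPACE-complete (Theorem 4). Predicting it on a $1/2+\varepsilon$ fraction of the users is already PSPACE-hard, whereas random guessing achieves $1/2$ on these instances (Corollary 1).

Thus following the path is harder than solving WEMP exactly, unless $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}}$.

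## II. Related Works

Convex-to-concave continuation for graph matching was popularized by Zaslavskiy, Bach and Vert [5], who use a different concave relaxation. The family obtained by subtracting $\xi\|\Pi\|_F^2$ also underlies GNCCP [6] and DS++ [7]. Our theorems about the path apply to those two methods when they are given the same objective and community constraint. Rigorous analyses have mostly concerned the convex starting point [8]–[10]. We know of no earlier exponential lower bound or PSPACE-hardness result for this path.

The closest precedents come from other problems. Regularization paths of support vector machines and the Lasso can be exponentially long [11], [12]. Goldberg, Papadimitriou and Savani [13] prove PSPACE-completeness for homotopies that compute fixed points and equilibria, and Fearnley and Savani [14] prove it for the simplex method.

Fearnley, Goldberg, Hollender and Savani [15] show that finding some KKT point of a box-constrained quadratic program is CLS-complete. Polynomially bounded coefficients are studied in [16]. From [15] we borrow the encoding of a rectifier by a square plus a complementarity term, together with geometric damping across layers. Our clock uses the familiar folding construction [17], and our memory relies on reversible computation [19], [20].

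Two restrictions distinguish the present problem. The homotopy is prescribed: its parameter adds the same curvature to every variable, so a computation must be started, run and stopped by that single force. The input also contains no numbers, so every exponentially small scale must be generated by two simple graphs.

## III. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $x_+=\max(x,0)$.

### A. Definitions

**Definition 1 (Regular Point).** Let $f$ be a quadratic on a polytope. The *critical face* at $x$ is the face on which $\langle\nabla f(x),\cdot\rangle$ is minimal. The point $x$ is a *KKT point* if it lies in its critical face. It is *regular* if, in addition, $f$ is strictly convex on that face.

At a KKT point in a box, call a coordinate *free* if its partial derivative vanishes, and *pinned* otherwise. Regularity then means that the Hessian is positive definite on the free coordinates. By the standard second-order sufficient condition, regular points are strict local minimizers.

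### B. Lemmas

**Lemma 1 (Continuation; cf. [18]).** *Let the coefficients of a quadratic $f_p$ depend continuously on $p$, and let $x^0$ be regular for $f_{p^0}$. For $p$ near $p^0$, there is exactly one KKT point of $f_p$ in a fixed neighborhood of $x^0$. It is regular and continuous in $p$.*

*Proof.* Let $\mathcal C$ be the critical face at $x^0$. For nearby $(p,x)$, the critical face is contained in $\mathcal C$, and $f_p$ is strictly convex on $\mathcal C$. Hence a nearby point is a KKT point exactly when it is the minimizer of $f_p$ on $\mathcal C$. ∎

We use two consequences for a real parameter. First, a continuous path of KKT points that meets a continuous path of regular points coincides with it. Second, suppose that a closed set of pairs $(p,x)$ consists of regular points and contains the local continuation of each member. Then each member extends, within that set, to a continuous path over the whole parameter interval. To see this, apply Lemma 1 to a limit point at the end of a maximal extension.

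**Lemma 2 (Iterated Reversible Circuits; cf. [20]).** *The following problem is PSPACE-hard. The input is a circuit $g$ on $m$ bits whose gates are bijections on at most three bits, a string $R_0$, and an integer $N$ in unary. The question is whether the first bit of $g^{2^N}(R_0)$ is $1$.*

*Proof.* Every PSPACE language has a reversible polynomial-space machine [19]. Add a counter that advances once the machine has halted. The successor and predecessor maps along the run then have polynomial-size circuits. Toffoli gates with clean work bits implement
$$(R,0)\to(R,\mathrm{succ}\,R)\to(0,\mathrm{succ}\,R)\to(\mathrm{succ}\,R,0).$$
Let the first bit record acceptance, and take $2^N$ above the running time. ∎

Below, "polynomial" refers to the size of this input. We put $\omega=1$ if the answer is yes and $\omega=-1$ otherwise.

## IV. Models and Definitions

### A. Social Network De-anonymization

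An instance consists of the adjacency matrices $A,B$ of two simple graphs on $n$ users and a community matrix $M\in\{0,1\}^{n\times Q}$. We take all weights of [1] equal, as happens when the underlying edge probability is constant, and scale them to $1$. WEMP then minimizes $\|\Pi A-B\Pi\|_F^2$ over permutation matrices with $\Pi M=M$.

A *class* is a maximal set of users with the same row of $M$. Any partition into classes can be realized with $Q=\lceil\log_2n\rceil$. We call an instance *paired* if all its classes have size at most two.

Let $\Omega$ be the polytope of doubly stochastic matrices, and let $\Omega_M=\{\Pi\in\Omega:\Pi M=M\}$. The rows of $M$ are vertices of a cube. Therefore $\Omega_M$ is the face of $\Omega$ on which all entries between different classes vanish.

### B. The Convex-Concave Path

Put
$$F_\xi(\Pi)=\|\Pi A-B\Pi\|_F^2+\xi\,(n-\|\Pi\|_F^2).$$

**Definition 2 (Regular Path).** A *regular path* is a continuous map $\xi\mapsto\Pi(\xi)$, for $\xi\ge0$, such that $\Pi(\xi)$ is regular for $F_\xi$ on $\Omega_M$.

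A regular point of a convex quadratic is its only KKT point. So $\Pi(0)$ is the unique minimizer of $F_0$, and an instance has at most one regular path. For large $\xi$, concavity forces $\Pi(\xi)$ to be a permutation. The path stays at the first permutation it reaches, because $\langle\Pi,\Pi-X\rangle>0$ for a permutation $\Pi$ and any other $X\in\Omega$. We call this permutation the *endpoint*.

**Definition 3 (CBDA).** Start anywhere in $\Omega$. For each $\xi=0,\Delta\xi,2\Delta\xi,\dots$ below $\xi_m$, run one *stage* of Frank–Wolfe steps on $F_\xi(\Pi)+\mu\|\Pi M-M\|_F^2$ over $\Omega$. A step chooses a vertex that minimizes the linearization and performs an exact line search toward it. A stage ends when a step gains less than $\delta$. The algorithm stops early if a stage ends at a permutation.

**Remark.** Fu et al. also write the objective as $\|A-\Pi B\Pi^T\|_F^2$. The two forms are equivalent on permutations, but the quartic form is not convex in general. We use the quadratic form, which is the one in their definition of WEMP and has the convexity that CBDA assumes at $\xi=0$.

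## V. Analytical Aspect of the Convex-Concave Path

We first show that paired instances realize every box program with small coefficients. We then build a box program from three components: a rectifier network that runs the circuit, a quadratic whose minimizer tracks that network, and chains of variables that supply small scales and amplify the answer.

### A. Transformation of Box Programs into Networks

Consider
$$f_\sigma(x)=\tfrac12x^THx+h^Tx+\tfrac\sigma2|x|^2,\qquad x\in[-1,1]^d.\tag{1}$$

**Lemma 3.** *Let $H=H^T$ and $h$ be integral. Let $D>\max_i(|h_i|+\sum_j|H_{ij}|)$ be an integer, and put $T=2D+1$. In time polynomial in $d$ and $D$, one can construct a paired instance with $n=2Td+4D$ users and an affine map $\iota:[-1,1]^d\to\Omega_M$ with the following properties.*

*(a) Coordinate $x_i$ controls its own $T$ pairs of users. They are fixed if $x_i=1$, swapped if $x_i=-1$, and fractionally matched otherwise.*

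*(b) Let $0\le\xi\le4D$ and $\sigma=D-\xi/2$. Then $\iota$ maps regular points of $f_\sigma$ to regular points of $F_\xi$. If $f_\sigma$ is strictly convex, so is $F_\xi$ on $\Omega_M$.*

*(c) The optima of WEMP are the images of the vertices that minimize $f_0$.*

*Proof.* On a pair $p$, a matrix of $\Omega_M$ has the block
$$\tfrac12\begin{pmatrix}1+x_p&1-x_p\\1-x_p&1+x_p\end{pmatrix},$$
whose squared norm is $1+x_p^2$. Two kinds of link are available.

- Join pairs $p,q$ by a perfect matching in $A$, and by the same or the opposite matching in $B$. This adds $2(x_p\mp x_q)^2$ to $F_0$.
- Join a singleton class to the first user of $p$ in $A$, and to the first or second user in $B$. This adds $(1\mp x_p)^2$.

Represent coordinate $i$ by a bundle of $T$ pairs, with the term $2(x_p-x_q)^2$ for every two of them. Join bundles $i\ne j$ along an $|H_{ij}|$-regular bipartite graph, using terms $2(x_p+\operatorname{sgn}(H_{ij})x_q)^2$. Using $4D$ singletons, give each pair in bundle $i$ exactly $\alpha_i^\pm$ terms $(1\pm x_p)^2$, where
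$$\alpha_i^\pm=D+H_{ii}-\sum_{j\ne i}|H_{ij}|\pm h_i\in[0,2D].$$
Let $\iota(x)$ assign $x_i$ to every pair of bundle $i$. Expansion gives $F_\xi(\iota(x))=4Tf_\sigma(x)$, up to a term independent of $x$.

At $\iota(x)$, the gradient is constant on each bundle. The Hessian preserves the space of bundle-constant vectors, and hence its orthogonal complement. On that complement, the links within bundles make the quadratic part of $F_\xi$ at least $(2T-\xi)|\cdot|^2$. Since $2T>4D$, this proves (b).

For (c), suppose that a bundle has $k\le T/2$ minority signs, with $k\geq1$. Flipping them saves $8k(T-k)\ge4kT$ within the bundle and costs less than $8Dk$ elsewhere. So every optimum is constant on bundles. ∎

Rational coefficients are handled by clearing denominators and rescaling $\sigma$.

### B. A Rectifier Network That Runs the Circuit

A *rectifier network* has units $u_i$, two inputs $\theta,\beta$, and equations
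$$u=w_+,\qquad w=Wu+E(\theta,\beta)^T.$$
Feedback is allowed.

**Lemma 4.** *One can construct in polynomial time such a network, a set $J$ of units, a linear form $\ell$ in $u_J$ with coefficients $0,\pm1$, and a number $2^{-\mathrm{poly}}\le\gamma\le1/4$. The weights have polynomial magnitude and a polynomial common denominator.*

*For $\beta=1$, the equations have a continuous solution $u(\theta),w(\theta)$ on $[0,1]$. This interval is divided into finitely many closed intervals, each with a set $Z\subseteq J$, so that:*

*(a) $w_i(\theta)\le-\gamma/2$ for $i\in Z$. The first interval is $[0,1/4]$, and it has $Z=J$.*

*(b) After deleting the rows and columns indexed by $Z$, the entries of $W$ and $E$ have absolute sum at most $1/6$.*

*(c) $|w_i(\theta)|\le1/4$ for all $i$.*

*(d) $|\ell(u(\theta))|\le\gamma$ always, and $\omega\ell(u(\theta))\ge\gamma/2$ for $\theta\ge1-\gamma$.*

*Proof.* Pad the circuit so that $m\ge3$ and its number $P$ of gates is even and at least $4$. Repeat the gates $g_0,\dots,g_{P-1}$ periodically, and let $R_r$ be the state after $r$ gates, for $r\in\mathbb Z$. Define
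$$s=2^NP(2\theta-1),\qquad d_j=\operatorname{dist}(s_+,\,j+P\mathbb Z)\quad(0\le j<P).$$

**1. The clock.** Repeated doubling produces $s_+$, $(-s)_+$ and the constants $2^kP$ for $k\le N$. Start from $p=s_++P-j$ and apply $p\mapsto|p-2^kP|$ for $k=N,\dots,0$. This preserves the distance to $P\mathbb Z$ and ends in $[0,P]$, where $d_j=P/2-|p-P/2|$.

Since $|p|=p_++(-p)_+$, a layered feed-forward network of polynomial size with polynomial integer weights computes $1$, $(-s)_+$ and every $d_j$. All constants are derived from $\beta$.

**2. The memory.** The last layer $J$ has a unit $(j,I,\alpha)$ for each $j\in\mathbb Z_P$, each three-element set $I\subseteq[m]$, and each $\alpha\in\{0,1\}^I$. We call $j$ its *phase*. The unit is *true at time $r$* if $j\equiv r$ and $\alpha=R_r|_I$.

Two distinct units *conflict* if they have the same $j$ and $I$. Units $(j,I,\alpha)$ and $(j+1,I',\alpha')$ also conflict if no string $R$ has $R|_I=\alpha$ and $g_j(R)|_{I'}=\alpha'$. This condition involves at most nine bits.

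Units true at times $r-1,r,r+1$ have no conflicts among themselves. Every other unit in these three phases conflicts with a unit true at time $r$. Indeed, it has a wrong bit, and the correct value of that bit is determined by three bits of $R_r$.

Give a unit $i$ of phase $j$ the input
$$w_i=1-d_j-(1+4\chi_i)(-s)_+-4\sum_{i'\text{ conflicts with }i}u_{i'}.$$
Here $\chi_i=1$ if $j=0$ and $i$ is not true at time $0$, and $\chi_i=0$ otherwise. We claim that
$$u_i=\sum_{r\ge0:\ i\text{ true at }r}(1-|s-r|)_+$$
solves the equations. Let $r$ be an integer nearest to $s_+$. Let $Z$ consist of the units true at none of the times $r-1,r,r+1$. A unit outside $Z$ has no active conflict, and substitution gives $u_i=(w_i)_+$.

A unit in $Z$ has $u_i=0$, and it has $w_i\le-1/2$ by the following cases.

- If its phase is not one of $r-1,r,r+1$, then $d_j\ge3/2$.
- Otherwise, if $s\ge0$, it conflicts with a unit of value at least $1/2$, so $w_i\le-1$.
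- Otherwise $s<0$. In phase $0$ we get $w_i\le1-5|s|-4(1-|s|)_+\le-3$. In phases $\pm1$ we get $w_i\le-|s|-4(1-|s|)_+\le-1$.

For $\theta\le1/4$ we have $s\le-2$. Then all memory inputs are at most $-1$, and we take $Z=J$.

**3. Rescaling.** Multiply every feed-forward weight by $\rho$, where $1/\rho$ is a sufficiently large polynomially bounded integer. Keep the conflict weights unchanged. Values in layer $k$ are then multiplied by $\rho^k$. Let $\gamma$ be the factor for the memory layer, whose depth exceeds $N$.

We can ensure that the feed-forward weights have absolute sum at most $1/6$, that $4|J|\gamma\le1/12$, and that $2^{N+2}P\gamma\le1$. This gives (a)–(c). Let $\ell$ be the signed sum of the units $(0,\{1,2,3\},\alpha)$, with sign $+$ exactly when $\alpha_1=1$. At most one of these units is nonzero. For $\theta\ge1-\gamma$ we have $s\ge2^NP-1/2$, which gives (d). ∎

### C. Driving the Network by the Homotopy

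For a box coordinate $x_i$, put $y_i=1-x_i\in[0,2]$. Up to a constant, its homotopy term becomes $\sigma(y_i^2/2-y_i)$. The linear part would overwhelm the small signals of the network, so we give each signal a partner that absorbs it.

The vector $y$ consists of the following groups $G$, each with an offset $k_G$.

| Group | Offset | Role |
|---|---|---|
| $\{t_k\}$, $k=-1,0,1,2$ | $k$ | inputs |
| $\{u_i,u_i'\}$ | $1$ if $i\in J$, otherwise $2$ | unit and partner |
| $\{v_i,v_i'\}$ | $2$ | slack and partner |
| $\{z_j\}$, $1\le j\le n_z$ | $-1$ | holds the memory at zero initially |

Write $y(G)$ for the sum over $G$. Define the linear forms
$$\theta=t_1-2t_0+t_{-1},\quad\beta=t_2-t_1,\quad w=Wu+E(\theta,\beta)^T,\quad k(y)=\sum_Gk_Gy(G).$$
For real parameters $a,c$, put
$$\Phi(y)=\sum_i\big[u_iv_i+(u_i-v_i-w_i)^2\big]+\Big(\sum_jz_j\Big)\Big(\sum_{i\in J}u_i\Big),$$
$$\Psi(y;\sigma,a,c)=\Phi(y)+\sum_G\Big[\tfrac12y(G)^2-(\sigma+k_Ga)y(G)\Big]-c\,\ell(y)+\tfrac\sigma2|y|^2.\tag{2}$$
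Note that $\Phi\ge0$ whenever $y\ge0$.

**Lemma 5.** *There are polynomially bounded $n_z$ and $C\geq1$ with the following property. Let $\mathcal D$ be the union of the open sets*
$$\mathcal D_\pm=\{\pm\sigma>3|a|+|c|\},\qquad\mathcal D_0=\{0<a<\gamma/C,\ |\sigma|<7a,\ |c|<\gamma a/C\}.$$
*On $\mathcal D$ there is a continuous family $Y(\sigma,a,c)$ of KKT points of $\Psi$, whose Hessian on the free coordinates has all eigenvalues at least $1/C$. Moreover:*

*(a) On $\mathcal D_-$, we have $Y=0$ with every coordinate pinned. On $\mathcal D_+$, we have $\ell(Y)=0$ if $\sigma\le1$.*

*(b) On $\mathcal D_0$, we have $|\ell(Y)|\le2\gamma a$. If also $|\sigma|\le\gamma a$, then $\omega\ell(Y)\ge\gamma a/4$.*

*(c) The forms $k,\ell$ have norm at most $C$ and are bounded by $C$ on the box. For arbitrary parameters, every KKT point satisfies $|y|\le C(|\sigma|+|a|+|c|)$.*

*Proof.* We establish convexity on certain faces and then treat the three regions.

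**1. Convexity on faces.** Take a set $Z$ from Lemma 4. *Freeze* $u_Z$ at zero, and also freeze $z$ at zero unless $Z=J$. On the resulting subspace, the last term of $\Phi$ vanishes. For $i\notin Z$,
$$u_iv_i+(u_i-v_i-w_i)^2\ge\tfrac12(u_i^2+v_i^2)-w_i^2.$$
Lemma 4(b) and $\theta^2+\beta^2\le8|t|^2$ give $\sum_{i\notin Z}w_i^2\le(|u|^2+|t|^2)/4$. Thus these terms, together with $\frac12|t|^2$, are at least $(|u|^2+|t|^2+|v_{Z^c}|^2)/4$. The remaining squares control $v_Z$, the partners and $z$. Hence, on this subspace,
$$\Phi(y)+\tfrac12\sum_Gy(G)^2\ge|y|^2/C_0,\tag{3}$$
where $C_0$ is polynomial and independent of $n_z$.

**2. The region $\mathcal D_+$.** Put $\sigma_1=2+\sqrt{n_z|J|}$. For $\sigma\ge\sigma_1$, the whole Hessian has eigenvalues at least $1$. Let $Y$ be the minimizer on the box.

For $\sigma\le\sigma_1$, let $Y$ minimize $\Psi$ on the face $u_J=0$. On this face the $z_j$ decouple, and
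$$z_j=\frac{\sigma-a}{1+\sigma}\ge\frac{\sigma}{2(1+\sigma)}.$$
By (3) and comparison with $0$, the other coordinates have norm at most a polynomial multiple of $\sigma$. Thus, for $i\in J$,
$$\frac{\partial\Psi}{\partial u_i}\ge\frac{n_z\sigma}{2(1+\sigma)}-C_1\sigma,$$
with $C_1$ polynomial and independent of $n_z$. Choose $n_z>2C_1(1+\sigma_1)$, which is possible because $\sigma_1$ grows like $\sqrt{n_z}$. These derivatives are then positive. So $Y$ is a KKT point on the whole box, and the two definitions agree at $\sigma_1$.

**3. The region $\mathcal D_0$.** Put $\tau=\sigma/a$. Define $y^*(\tau)$ by first setting $t_k=(\tau+k)_+$ and $z_j=(\tau-1)_+$. Then
$$\theta=(1-|\tau|)_+,\qquad\beta=\min\{1,(\tau+2)_+\}.$$
Set $u=(\beta w(\theta))_+$ and $v=(-\beta w(\theta))_+$. These solve the network equations by homogeneity, since $\theta=0$ whenever $\beta<1$.

Choose the partners so that $y^*(G)=(\tau+k_G)_+$. They are nonnegative by Lemma 4(c). For groups of offset $2$, use $\beta\le t_2$. For groups of offset $1$, note that $u_J\ne0$ requires $t_1\ge\theta>1/4$.

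We have $\Phi(y^*)=0$. Let $\Psi^0$ be (2) without its last two terms. Then $ay^*$ minimizes $\Phi$ and every group term, so it minimizes $\Psi^0$ over $y\ge0$.

Use the frozen coordinates belonging to the interval that contains $\theta$. For $i\in Z$,
$$\frac{\partial\Psi^0}{\partial u_i}(ay^*)\ge a\big[\beta\gamma/2+(-\tau-1)_+\big]\ge\gamma a/2.$$
If $z_j$ is frozen, then $|\tau|\le3/4$, and its derivative is at least $a/4\ge\gamma a/2$.

Let $Y$ minimize $\Psi$ on the face where the frozen coordinates vanish. For $C$ large, (3) makes this problem strongly convex with modulus $1/C_0$. The gradients of $\Psi$ and $\Psi^0$ at $ay^*$ differ by $\sigma ay^*-c\nabla\ell$. Therefore
$$|Y-ay^*|+|\nabla\Psi(Y)-\nabla\Psi^0(ay^*)|+|\ell(Y)-a\ell(y^*)|\le\mathrm{poly}\cdot(a^2+|c|).\tag{4}$$
The polynomial does not depend on $C$, so we can choose $C$ to make the right side less than $\gamma a/4$. All frozen coordinates then have positive derivatives, and $Y$ is a KKT point on the box. Lemma 4(d) gives (b).

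Where two intervals meet, (4) shows that both candidates vanish on both frozen sets. They therefore coincide, and $Y$ is continuous.

**4. Overlaps and bounds.** On $\mathcal D_-$, all derivatives at $0$ are positive, and we put $Y=0$. This agrees with Step 3 on the overlap, since a KKT point in a strictly convex face is the minimizer there. On $\mathcal D_+\cap\mathcal D_0$, both definitions use the face $u_J=0$.

Finally, any KKT point has $\langle y,\nabla\Psi\rangle\le0$. Since $\Phi\ge0$, this gives
$$(1+\sigma)|y|^2\le2(|\sigma|+|a|+|c|)\sum_iy_i.$$
After enlarging $C$, this proves the last claim of (c) for $\sigma\ge-1/2$. For $\sigma<-1/2$ it follows from boundedness of the box. The other claims of (c) hold for $C$ large. ∎

### D. Producing Small Scales with Small Coefficients

A *leg* of length $L$ with *root* $x_0\in[-1,1]$ has variables $x_1,\dots,x_L\in[-1,1]$ and energy
$$\frac S2\sum_{k=1}^Lr_k^2+\frac\sigma2\sum_{k=1}^Lx_k^2,\qquad r_k=2x_k-x_{k-1}.$$
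Its *output* is $x_L/4$. A *force* $\varphi$ adds the term $-\varphi x_L/4$.

**Lemma 6.** *Let $S\ge100$.*

*(a) If $\sigma\ge-5$ and $|\varphi|\le S/10$, the leg has a unique KKT point. It is interior, and its output is within $|\varphi|/S$ of $\lambda(\sigma)x_0$. Here $2^{L+2}\lambda(\sigma)$ lies in $(0,1]$ for $\sigma\ge0$, and in $[0.9,1.1]$ for $|\sigma|\le S/(20L)$. The derivative of the energy in $x_0$ is $\sigma\kappa x_0-\lambda(\sigma)\varphi$ for some $\kappa\in[0,1]$. If $\varphi=0$, all coordinates have the sign of $x_0$.*

*(b) If $\sigma<0$, $\varphi=0$ and $x_0>0$, every nonnegative KKT point is positive and regular. The derivative in $x_0$ is at most $0$. When $L=1$, it is also at least $\sigma/2$.*

*Proof.* (a) Write $r=\Gamma x-x_0e_1$. Since $|\Gamma x|\ge|x|$, the matrix $U=S\Gamma^T\Gamma$ has eigenvalues $\lambda_k\ge S$. Let $p^0_k=2^{-k}$, so that $Up^0=2Se_1$. The unconstrained minimizer is
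$$x_0p+\tfrac\varphi4(U+\sigma)^{-1}e_L,\qquad p=(U+\sigma)^{-1}Up^0.$$
Its norm is less than $1$, so it is the unique KKT point.

The matrix $U+\sigma$ is positive definite and tridiagonal, with off-diagonal entries $-2S$. Hence $p>0$, and Cramer's rule gives
$$p_L=2^{-L}\prod_k\frac{\lambda_k}{\lambda_k+\sigma}.$$
Taking $\lambda(\sigma)=p_L/4$ proves the bounds on the output. Moving $(x_0,x)$ along $(1,p^0)$ leaves $r$ unchanged, and the derivatives in $x$ vanish. This gives the derivative in $x_0$, with $\kappa=\langle p^0,p\rangle\in[0,1]$.

(b) A first zero coordinate would be interior and have a negative derivative. So $x>0$.

Consider a maximal run $I$ of consecutive free coordinates. Stationarity says that $(U+\sigma)_{II}x_I$ is nonnegative and nonzero. By Perron–Frobenius, the least eigenvalue of this block has a positive eigenvector. Taking the inner product with that eigenvector shows that the eigenvalue is positive. Different runs do not interact, so $x$ is regular.

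Put $r_{L+1}=0$. For each $k$, either $x_k=1$ and $r_k\ge1$, or $S(2r_k-r_{k+1})=-\sigma x_k>0$. Downward induction gives $r_1\ge0$, so the derivative $-Sr_1$ is nonpositive. If $L=1$, the KKT inequality $2Sr_1+\sigma x_1\le0$ gives $-Sr_1\ge\sigma/2$. ∎

### E. The Endpoint of the Path

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. From an input of Lemma 2, one can construct in polynomial time an unweighted paired instance with the following properties. The identity is the unique optimum of WEMP, and a regular path exists. If $\omega=1$, its endpoint is the identity. If $\omega=-1$, its endpoint moves at least $(1-\varepsilon)n$ users.*

*Proof.* Take the variables $y$ of (2), a *switch* variable $\zeta\in[-1,1]$, and four kinds of leg:

1. one leg of length $L$ with root $1$, whose output is $a$;
2. one leg of length $3L+4$ with root $\zeta$, whose output is $c$;
3. $K$ legs of length $1$ with root $\zeta$;
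4. one leg of length $1$ with root $(2+\zeta)/4$.

Let $d_0$ count all variables outside the legs of the third kind. Put $K=\lceil(d_0+1)/\varepsilon\rceil$ and $\eta=2^{-L-2}$. Choose polynomially bounded integers $L,S$ with
$$1000C^3(K+3)\eta\le\gamma,\qquad S\geq1000(C^3+L).$$
This is possible because $K$ grows only linearly in $L$. Define
$$f_\sigma=\Psi(y;\sigma,a,c)+\tfrac\sigma2\zeta^2+\text{the leg energies}.$$
Up to a constant, this has the form (1), with polynomial coefficients and a polynomial common denominator. The first two legs feel the forces $k(y)$ and $\ell(y)$. Write $\lambda_a,\lambda_c$ for their factors in Lemma 6(a). These are within $10\%$ of $\eta$ and $\eta^3$ when $|\sigma|\le5$.

For $\sigma\ge-5$, call a KKT point *good* if $(\sigma,a,c)\in\mathcal D$, if $y=Y(\sigma,a,c)$, and if $\zeta=\omega$ in case $\sigma\le0$.

**1. The parameters stay inside $\mathcal D$.** At every KKT point with $\sigma\ge-5$, Lemmas 5(c) and 6(a) give
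$$|a-\lambda_a|+|c|\le1.1\eta^3+\frac{2C^2}{S}(|\sigma|+|a|+|c|).$$
Consequently,
$$|a-\lambda_a|+|c|\le(|\sigma|+\eta)/100.\tag{5}$$
If $|\sigma|\ge5\eta$, this implies $3|a|+|c|\le\frac34|\sigma|$. If $|\sigma|\le5\eta$, it implies $0.8\eta\le a\le1.2\eta$. In the latter case a good point has $|\ell(y)|\le2\gamma a$, by Lemma 5(a,b), and so
$$|c|\le1.1\eta^3+|\ell(y)|/S\le\gamma\eta/(2C).$$
Thus the parameters of good points lie in a closed subset of $\mathbb R^3$ contained in $\mathcal D$. They lie in $\mathcal D_0$ whenever $|\sigma|\le5\eta$.

**2. The switch is pinned at $\omega$ when $\sigma\le\eta^5$.** By Lemma 6(a),
$$\frac{\partial f_\sigma}{\partial\zeta}=\sigma(\kappa_1\zeta+\kappa_2)-\lambda_c\ell(y),\qquad1\le\kappa_1\le K+2,\quad0\le\kappa_2\le\tfrac14.$$
At a good point with $|\sigma|\le\eta^2$, Lemma 5(b) gives $\omega\lambda_c\ell(y)\ge\gamma\eta^4/6$. Therefore
$$\omega\frac{\partial f_\sigma}{\partial\zeta}\le\begin{cases}(K+3)\eta^5-\gamma\eta^4/6,&0\le\sigma\le\eta^5,\\-\gamma\eta^4/6,&-\eta^2\le\sigma\le0,\\-\frac34\eta^2+1.1C\eta^3,&-5\le\sigma\le-\eta^2.\end{cases}$$
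The last two lines use $\zeta=\omega$. All three bounds are negative, which proves the claim.

**3. Good points are regular.** Take a nonzero direction supported on the free coordinates, and denote its components by dots. Let $\dot r$ collect the changes in all leg residuals. Then $|\dot a|+|\dot c|\le|\dot r|+\eta^3|\dot\zeta|$.

If $\sigma\le\eta^5$, then $\dot\zeta=0$, and the changes in the leg variables have norm at most $|\dot r|$. If $\sigma\ge\eta^5$, the homotopy term contributes at least $\eta^5\dot\zeta^2$. In either case the second derivative is at least
$$\frac{|\dot y|^2}{C}-2C|\dot y|\big(|\dot r|+\eta^3|\dot\zeta|\big)+(S-5)|\dot r|^2+\eta^5\dot\zeta^2.$$
This is in turn at least
$$\frac{|\dot y|^2}{2C}+(S-5-4C^3)|\dot r|^2+(\eta^5-4C^3\eta^6)\dot\zeta^2>0.$$

**4. Continuation to $\sigma=-5$.** For large $\sigma$, the unique minimizer is good, by (5) and strict convexity of $\Psi$. Steps 1 and 2 show that the good pairs $(\sigma,x)$ form a closed set. Their local continuations are good, because $\mathcal D$ is open, $Y$ is the locally unique KKT point of $\Psi$, and pinned coordinates stay pinned. Lemma 1 therefore gives a continuous path of good points on $[-5,\infty)$.

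**5. The remaining path.** At $\sigma=-5$ we have $y=0$ and $\zeta=\omega$, and each leg has the sign of its root. Consider all KKT points with $\sigma\le-5$ that satisfy these conditions, allowing zero leg coordinates. They form a closed set.

At such a point, $y$ is pinned by Lemma 5(a). By Lemma 6(b), applied after a sign change if necessary, the legs are regular and have no zero coordinates. The same lemma gives
$$\omega\,\partial f_\sigma/\partial\zeta\le\sigma+|\sigma|/8<0,$$
since only the fourth kind of leg can oppose $\omega$. So these points are regular, and the conditions persist locally. The path therefore continues for all $\sigma$.

It ends at the vertex with $x=\omega$ on the switch and on legs of the second and third kinds, and with $x=1$ elsewhere.

**6. The optimum.** At a vertex, each $y(G)$ lies in $\{0,2,4\}$, and $|a|,|c|\le1/4$. Hence
$$\Psi(y;0,a,c)\ge\sum_Gy(G)\big(\tfrac12y(G)-\tfrac34\big)>0\qquad\text{unless }y=0.$$
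A leg of the first three kinds has least energy exactly when all its coordinates equal its root, and this least energy does not depend on $\zeta$. The fourth has least energy exactly when its variable and $\zeta$ both equal $1$. So the all-ones vector is the unique optimal vertex.

Now clear denominators and apply Lemma 3. At $\sigma=-D$ the objective is strictly concave, so the lifted path has reached its endpoint by $\xi=4D$. If $\omega=-1$, that endpoint moves at least $2TK$ of the $n\le2T(K+d_0+1)$ users. ∎

### F. The Length of the Path

We say that a point *visits* the smallest face containing it. For a paired instance, $\Omega_M$ is a cube with at most $3^{n/2}$ nonempty faces.

**Theorem 2.** *For every $N$ there are an unweighted paired instance with $O(N)$ users and a number $\xi_0$ with the following property. On $[0,\xi_0]$, the function $F_\xi$ is strictly convex on $\Omega_M$, and its minimizer visits at least $2^N$ faces.*

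*Proof.* Use (2) with $J=\emptyset$, $n_z=0$ and $c=0$. Keep only the inputs $t_{-1},t_0$, and give all partner groups offset $0$. The network has $N$ layers of three units, with inputs
$$\rho(2p-\beta),\qquad\rho(\beta-2p),\qquad\rho\beta.$$
In the first layer, $p=t_{-1}$ and $\beta=t_0-t_{-1}$. In later layers, $p$ is the sum of the first two units of the previous layer, and $\beta$ is its third unit. For a small constant $\rho$, inequality (3) holds on the whole space with an absolute constant $C_0$.

Supply $a$ by one leg with root $1$, and put $\eta=2^{-L-2}$. This leg interacts only with $t_{-1}$. A large constant $S$ therefore makes the total objective strictly convex for all $\sigma\ge0$.

Fix $\tau\in[1,2]$. Let $y^*(\tau)$ be the exact network state with $t_0=\tau$ and $t_{-1}=\tau-1$, with every partner group summing to $\tau$. For $a\in[\eta/2,2\eta]$ and $\sigma=\tau a$, the argument for (4) shows that the minimizer of $\Psi$ is within $\mathrm{poly}(N)\eta^2$ of $ay^*$. The same bound holds for the gradients.

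Take $L$ to be a large constant multiple of $N$. The force on the leg is then at most $3\eta$ in absolute value, so its output lies in $[\eta/2,2\eta]$ by Lemma 6(a). By the intermediate value theorem, this output equals $a$ for some $a$. The resulting point is a KKT point, and hence the minimizer at $\sigma=\tau a$.

Now take $\tau=1+(2j+1)2^{-N-1}$ for $0\le j<2^N$. The layers iterate $p\mapsto|2p-1|$, up to scale. So the inputs of the first units of the $N$ layers run through all $2^N$ sign patterns, with absolute values at least $(\rho/2)^N$.

Our choice of $L$ makes the approximation error smaller than $a(\rho/2)^N$. A positive input then gives $u_i>0$. A negative input gives a positive derivative in $u_i$, and hence $u_i=0$. Thus $2^N$ faces are visited.

All coefficient row sums and denominators are bounded by constants. Lemma 3 therefore gives $O(N)$ users, with $\xi_0=2D$. ∎

## VI. Algorithmic Aspect of the Convex-Concave Path

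### A. Convergence of CBDA to the Endpoint

CBDA can leave $\Omega_M$, and an exact line search could in principle jump across a barrier. Neither affects its output when the parameters are fine enough.

**Theorem 3.** *Suppose that an instance has a regular path that reaches its endpoint $\Pi^*$ before $\xi_m$. There is $\nu>0$, depending on the instance and on $\xi_m$, such that the last iterate of CBDA is within distance $1/4$ of $\Pi^*$ whenever*
$$\mu\ge1/\nu,\qquad\Delta\xi\le\nu,\qquad\delta\le\nu/\mu.$$
*This holds for every initial point and every way of breaking ties. In particular, rounding the last iterate gives $\Pi^*$.*

*Proof.* We consider sequences of runs with $\nu\to0$ and pass to subsequences freely.

**1. Stages end near KKT points.** Call the iterate before the last step of a stage its *checkpoint*. The objective has curvature $O(\mu)$, and that step gains less than $\delta$. So the Frank–Wolfe gap at the checkpoint $\Pi$ is $O(\sqrt{\mu\delta}+\delta)=o(1)$. In particular, for every $X\in\Omega_M$,
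$$\langle\nabla F_\xi(\Pi),\Pi-X\rangle+2\mu\|\Pi M-M\|_F^2\le o(1).$$
The penalty is therefore bounded, so every limit of checkpoints lies in $\Omega_M$. The inequality shows that the limit is a KKT point there. Taking $X$ equal to the limit shows that the penalty tends to zero. In particular, the first checkpoint tends to $\Pi(0)$.

**2. Iterates cannot escape.** By Lemma 1 and compactness, there is $r\in(0,1/8)$ such that $\Pi(\xi)$ is the only KKT point of $F_\xi$ within distance $r$ of $\Pi(\xi)$, for all $\xi\le\xi_m$. Shrink $r$ below the distance from the path to every permutation other than $\Pi^*$.

We claim that for small $\nu$, from the first checkpoint on, each iterate of stage $\xi$ is within $r$ of $\Pi(\xi)$. Suppose not. Take the first violation in each run, and let its stage parameter tend to $\xi$.

The preceding checkpoint belongs to the same or the previous stage. By Step 1 it tends to $\Pi(\xi)$, with vanishing penalty. Steps decrease the objective, and a change of stage adds at most $n\Delta\xi$. Hence every limit $\Pi'$ of iterates between that checkpoint and the violation satisfies
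$$\Pi'\in\Omega_M,\qquad F_\xi(\Pi')\le F_\xi(\Pi(\xi)).\tag{6}$$

Choose a closed ball about $\Pi(\xi)$, of radius less than $r$, in which $\Pi(\xi)$ is the unique minimizer on $\Omega_M$. Consider the first step that leaves this ball. By (6), its starting point tends to $\Pi(\xi)$. We may assume that its target vertex $X$ is the same in all runs. Its end tends to a point $\Pi'\ne\Pi(\xi)$ of the segment $[\Pi(\xi),X]$.

Since $\Pi'$ lies in the face $\Omega_M$, so does $X$. The linearization of the penalty is constant on $\Omega_M$. Hence $X$ minimizes the linearization of the unpenalized objective on $\Omega_M$, and in the limit it lies in the critical face of $\Pi(\xi)$. Strict convexity on that face gives $F_\xi(\Pi')>F_\xi(\Pi(\xi))$, which contradicts (6).

The claim implies the theorem, whether CBDA stops early or runs to $\xi_m$. ∎

### B. Complexity of Following the Path

**Theorem 4.** *Given an instance promised to have a regular path, its endpoint can be computed in polynomial space. For every fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish an endpoint equal to the optimum of WEMP from one that differs from it on at least $(1-\varepsilon)n$ users. Hardness holds for unweighted paired instances with $\lceil\log_2n\rceil$ communities, a regular path, and a unique optimum that is given.*

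*Proof.* Hardness follows from Lemma 2 and Theorem 1.

For the upper bound, describe a face of $\Omega_M$ by its support. The stationary point of $F_\xi$ on the affine hull of that face is a rational function of $\xi$, of polynomial degree and bit size. Each point of the regular path is the value of this function for the face it visits, because $F_\xi$ is strictly convex there.

Whether this value lies in the relative interior and is a KKT point is determined by signs of univariate polynomials of polynomial size. There is one for the denominator, one for each entry, and one for each vertex of $\Omega_M$. Between consecutive roots of these polynomials, taken over all faces, the path therefore follows a single rational arc.

A nondeterministic machine guesses these arcs one at a time, storing only two faces and a constant number of algebraic numbers. It verifies the KKT inequalities on each arc by enumerating vertices, checks that consecutive arcs meet, and stops at a permutation. These univariate computations need polynomial space. Any continuous KKT path starting at $\xi=0$ is the regular path, so every successful run finds the endpoint. Savitch's theorem removes the nondeterminism. ∎

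**Corollary 1.** *Fix $\varepsilon\in(0,1/2)$, and consider unweighted paired instances that have a regular path.*

*(a) On arbitrarily large such instances, CBDA differs from the unique optimum on at least $(1-\varepsilon)n$ users, for all parameters fine enough in the sense of Theorem 3.*

*(b) Unless P = PSPACE, no polynomial-time algorithm always agrees with the endpoint on $(1/2+\varepsilon)n$ users. Independent random choices within pairs agree with it on at least $n/2$ users in expectation.*

*Proof.* Part (a) combines Theorems 1 and 3 for $\omega=-1$. For (b), apply the algorithm to the instance of Theorem 1. Its output has at least $(1/2+\varepsilon)n$ fixed points if $\omega=1$, and at most $n/2$ if $\omega=-1$. The statement about random choices is immediate. ∎

**Remark.** Part (b) places no restriction on the algorithm. It covers adaptive step sizes and any replacement for the inner loop.

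## VII. Conclusion

For the convex form of WEMP under the community constraint, the convex-concave path can be exponentially long, and its endpoint is PSPACE-complete to determine. Both facts hold on unweighted networks with at most two candidates per user, and neither requires a jump or a bifurcation. A guarantee for CBDA therefore needs assumptions beyond regularity of its path. Our instances are constructed rather than sampled, so the results leave room for guarantees on typical draws from the overlapping stochastic block model.
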